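# The Cost of Cautious Monotonicity in Case-Based Reasoning with Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-based reasoning with abstract argumentation (AA-CBR) becomes cautiously monotonic if only the "surprising" cases of a casebase are kept. Since this discards cases, it has been expected to save space. We ask how many cases a cautiously monotonic classifier needs to reproduce exactly the predictions of an AA-CBR casebase. Cases are sets drawn from $n$ fixed features, and casebases are coherent. We construct a casebase of polynomial size for which the existing cautiously monotonic variant needs $(1-o(1))2^n$ cases. We then prove that every cautiously monotonic classifier that ignores irrelevant cases needs $(\frac12-o(1))2^n$ cases for some casebase of polynomial size, and that the constant $\frac12$ is optimal. Finally, we allow a relevant precedent to have up to $r$ features that the new case lacks. For transitive notions of relevance there is a sharp threshold: exponentially many cases are needed in the worst case if $r\le(\frac12-\varepsilon)n$, whereas for $r=\lfloor n/2\rfloor$ a suitable (computationally inefficient) classifier loses only a factor $O(n)$.

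## 1 Introduction

*Case-based reasoning* decides a new case by appeal to cases already decided. In AA-CBR (Čyras, Satoh, and Toni 2016; Cocarascu et al. 2020), past cases are arguments in the sense of Dung (1995). More specific cases attack less specific ones with the opposite outcome, the new case attacks the cases irrelevant to it, and the prediction is read off the status of a default argument.

Paulino-Passos and Toni (2020) showed that AA-CBR is not *cautiously monotonic*: recording one of its own predictions as a precedent may change another prediction. Their remedy, cAA-CBR, runs AA-CBR on the unique *concise* subset of the casebase, which consists of its surprising cases. They conjectured that the smaller framework may bring advantages in time and space. They later extended the method to incoherent casebases (2021), and found its models to be smaller on average than those of AA-CBR on two legal datasets (2023).

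On the same input, cAA-CBR never stores more than AA-CBR, but it may predict differently. In this paper we compare the two when they must make the *same predictions*, which is how succinctness is usually compared in knowledge representation (Gogic et al. 1995; Cadoli et al. 2000). The number of cases needed to represent a Boolean function has been studied for inclusion-based similarity (Satoh 1998) and for nearest neighbours (Hajnal, Liu, and Turán 2020). We know of no earlier separation between AA-CBR and its cautiously monotonic variants.

The closest techniques come from machine teaching. Cautious monotonicity is essentially the collusion-freeness condition of Goldman and Mathias (1996), whose cost was characterised by Kirkpatrick, Simon, and Zilles (2019). Their learners may consult all examples, and in our setting such learners need few cases (Theorem 12). The cost becomes large when a classifier must also ignore irrelevant cases. The next example, which amplifies the counterexample of Paulino-Passos and Toni, shows why.

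**Example 1.** A legal system acquits ($-$) by default. It recognises a charge $a$ with an excuse $b$, and charges $c_1,\dots,c_k$, where $c_i$ has two excuses $z_i$ and $z_i'$. Its $3k+2$ precedents are
$$(\{a\},+),\quad(\{a,b\},-),\quad(\{c_i\},+),\quad(\{c_i,z_i\},-),\quad(\{c_i,z'_i\},-).$$
A defendant with features $\{a,b,c_1,\dots,c_k\}$ is convicted, as AA-CBR predicts. Once recorded, this judgment defeats the precedent $(\{a,b\},-)$.

Now consider the $2^k$ defendants who face all charges and have exactly one excuse for each. AA-CBR acquits them without the new judgment and convicts them with it. Yet the two bodies of case law agree on every less specific defendant. A cautiously monotonic reasoner that consults only less specific cases must therefore be told about each of the $2^k$ defendants separately, in at least one of the two systems.

We determine how large this effect can be. With $n$ features, and for casebases of size polynomial in $n$, we prove the following.

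1. The smallest equivalent casebase for cAA-CBR can have $(1-o(1))2^n$ cases. Almost every conceivable case is then surprising (Theorem 10).
2. Among all cautiously monotonic classifiers that ignore irrelevant cases, argumentative or not, the best worst-case size is $(\frac12\pm o(1))2^n$. It is attained by guessing every outcome at random and listing the errors (Theorem 11).
3. Replacing relevance by another transitive relation leaves the worst-case size exponential, unless some relevant precedents have $(\frac12-o(1))n$ features that the new case lacks. Allowing $\lfloor n/2\rfloor$ such features permits polynomial size (Theorems 12 and 13). Without transitivity, we obtain an exponential bound for up to $(\frac14-\varepsilon)n$ such features (Theorem 14).

All results concern coherent casebases, deterministic classifiers that respect the outcomes in their casebase, and exact equivalence over the same features.

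## 2 Background

### 2.1 Abstract argumentation

An *argumentation framework* (AF) is a set of arguments with a binary attack relation (Dung 1995). All our AFs are finite and acyclic. Their *grounded extension* is then the unique set that contains an argument exactly when it contains none of that argument's attackers. We call its members *accepted* and the other arguments *rejected*.

### 2.2 Formulas and concentration

We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. *Formulas* are built from the variables "$i\in x$" by negation and by binary conjunction and disjunction.

Every symmetric Boolean function of at most $n$ variables has a formula of depth $O(\log n)$ (see Wegener 1987). We can thus fix an absolute constant $\lambda\ge1$ such that, for $n\geq 2$, every conjunction of at most $n+1$ symmetric functions, each of some subset of the variables, has a formula of depth at most $\lambda\log n$. We call formulas within this depth *shallow*.

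We also use the following inequality (McDiarmid 1989). Let $\Phi$ be a function of $N$ independent bits that changes by at most 1 when one bit changes. Then, for $t\ge 0$, each of the events $\Phi\ge\mathbb E\Phi+t$ and $\Phi\le\mathbb E\Phi-t$ has probability at most $e^{-2t^2/N}$.

## 3 Setting the scene

We use AA-CBR over sets of features. Let $X$ be the set of non-empty subsets of $[n]$, and let $Y=\{-,+\}$. A *case* $(x,o)\in X\times Y$ has *characterisation* $x$ and *outcome* $o$. A *casebase* is a set of cases that is *coherent*, meaning that no characterisation occurs with both outcomes. The empty set is reserved for the *default argument* $(\varnothing,-)$. Inclusions between cases refer to their characterisations.

**Definition 2** (Čyras, Satoh, and Toni 2016). The AF for a casebase $D$ and $x\in X$ has as arguments the cases of $D$, the default argument, and the new case $(x,?)$. Its attacks are as follows:

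- $(y,o)$ attacks $(y',o')$ if $o\ne o'$, $y\supsetneq y'$, and no $(y'',o)\in D$ has $y\supsetneq y''\supsetneq y'$;
- $(x,?)$ attacks every case not contained in $x$.

The prediction $f_D(x)$ is $-$ if the default argument is accepted, and $+$ otherwise.

Thus a case is accepted exactly when it is contained in $x$ and no accepted case attacks it. Whether two cases within $x$ attack each other depends only on cases within $x$. Hence:

> $(\ast)$ The value $f_D(x)$ is determined by the set of cases of $D$ contained in $x$.

A case $(x,o)$ is *surprising* w.r.t. a casebase $B$ if $f_{B\setminus\{(x,o)\}}(x)\ne o$. A subset $B\subseteq D$ is *concise* w.r.t. $D$ if it consists of exactly those cases of $D$ that are surprising w.r.t. $B$. The cases *nearest* to $x$ are the maximal cases contained in $x$. We rely on two known results.

**Theorem 3** (Paulino-Passos and Toni 2020).

1. *If $D$ has a case contained in $x$, and all cases of $D$ nearest to $x$ have outcome $o$, then $f_D(x)=o$.*
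2. *Every casebase $D$ has exactly one concise subset, $\mathrm{concise}(D)$.*

Given $D$, the classifier cAA-CBR predicts according to $f_{\mathrm{concise}(D)}$.

## 4 Succinctness analysis of classifiers

For $f:X\to Y$, let $\mathrm{gr}(f)=\{(x,f(x)):x\in X\}$.

**Definition 4.** A *classifier* $\mathbb C$ assigns to each casebase $E$ a function $\mathbb C_E:X\to Y$ with $E\subseteq\mathrm{gr}(\mathbb C_E)$. It is *cautiously monotonic* if $\mathbb C_{E\cup\{(x,\mathbb C_E(x))\}}=\mathbb C_E$ for all $E$ and $x$. The *cost* of a function $f:X\to Y$ is
$$\mathrm{cost}_{\mathbb C}(f)=\min\{|E|:\mathbb C_E=f\}.$$

The condition $E\subseteq\mathrm{gr}(\mathbb C_E)$ is exactly what keeps a casebase coherent when a prediction is added to it. It also gives $\mathbb C_{\mathrm{gr}(f)}=f$, so every cost is below $2^n$. By adding cases one at a time, cautious monotonicity yields
$$E\subseteq E'\subseteq\mathrm{gr}(\mathbb C_E)\quad\Longrightarrow\quad\mathbb C_{E'}=\mathbb C_E.\tag{1}$$

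**Definition 5.** A *relevance relation* is a reflexive relation $\sqsubseteq$ on $X$, where $y\sqsubseteq x$ reads "$y$ is relevant to $x$". Its *tolerance* is the largest value of $|y\setminus x|$ over all $y\sqsubseteq x$. A classifier is *$\sqsubseteq$-local* if $\mathbb C_E(x)=\mathbb C_{E'}(x)$ whenever $E$ and $E'$ have the same cases relevant to $x$. We say *local* for $\subseteq$-local.

AA-CBR is a local classifier, by Theorem 3.1 and $(\ast)$. So is cAA-CBR. It predicts retained cases correctly by Theorem 3.1, and discarded ones because they are unsurprising. It is local because, by $(\ast)$, the cases of $\mathrm{concise}(D)$ within $x$ form the concise subset of the cases of $D$ within $x$. Paulino-Passos and Toni (2020) prove that it is cautiously monotonic. We write $\mathrm{cost}_{\mathrm c}$ for its cost.

**Isolated disagreements.** Call $x$ an *isolated disagreement* of $f$ and $f'$ if $f(x)\ne f'(x)$, while $f(y)=f'(y)$ for all other $y\sqsubseteq x$. The next lemma is a local form of the no-clash condition (Kuzmin and Warmuth 2007; Kirkpatrick, Simon, and Zilles 2019).

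**Lemma 6.** *Let $\mathbb C$ be cautiously monotonic and $\sqsubseteq$-local, with $\mathbb C_E=f$ and $\mathbb C_{E'}=f'$. Then every isolated disagreement of $f$ and $f'$ occurs as a characterisation in $E$ or in $E'$. In particular, if there are $N$ isolated disagreements, one of $f$ and $f'$ has cost at least $N/2$.*

*Proof.* Suppose an isolated disagreement $x$ occurs in neither casebase. Let $Z$ be the set of cases in $E\cup E'$ that are relevant to $x$. The functions $f$ and $f'$ agree on their characterisations, so $Z\subseteq\mathrm{gr}(f)\cap\mathrm{gr}(f')$. By (1), $\mathbb C_{E\cup Z}=f$ and $\mathbb C_{E'\cup Z}=f'$. In both of these casebases, the cases relevant to $x$ are exactly those of $Z$. Locality gives $f(x)=f'(x)$, a contradiction. ∎

**The cost in cAA-CBR.** In cAA-CBR, each function is represented by only one concise casebase.

**Lemma 7.** *If cAA-CBR predicts $f$ from $E$, then $\mathrm{concise}(E)=\mathrm{concise}(\mathrm{gr}(f))$. Moreover, $\mathrm{cost}_{\mathrm c}(f)=|\mathrm{concise}(\mathrm{gr}(f))|$.*

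*Proof.* Let $B=\mathrm{concise}(E)$, so that $f_B=f$ and $E\subseteq\mathrm{gr}(f)$. Every case of $\mathrm{gr}(f)\setminus E$ lies outside $B$ and is predicted by $B$, so it is unsurprising w.r.t. $B$. Hence $B$ is concise w.r.t. $\mathrm{gr}(f)$, and Theorem 3.2 gives the first claim. The second follows because $B\subseteq E$ and $\mathrm{concise}(B)=B$. ∎

These lemmas already show that the worst-case cost for cAA-CBR of a casebase with $m$ cases is $2^{\Theta(m)}$, given enough features.

**Theorem 8.**

1. *For $k\geq1$ and $n\ge3k+2$, there are casebases $D$ and $D'$ with at most $3k+3$ cases such that every local, cautiously monotonic classifier has cost at least $2^{k-1}$ on $f_D$ or on $f_{D'}$.*
2. *For every casebase $D$, $\mathrm{cost}_{\mathrm c}(f_D)<2^{|D|}$.*

*Proof.* 1. Let $D$ be the casebase of Example 1, let $y=\{a,b,c_1,\dots,c_k\}$, and let $D'=D\cup\{(y,+)\}$. By $(\ast)$, the predictions agree unless $x\supseteq y$. For $x\supseteq y$, the added case defeats $(\{a,b\},-)$, so $(\{a\},+)$ is accepted and $f_{D'}(x)=+$. For the same $x$, we have $f_D(x)=-$ exactly when $x$ meets every $\{z_i,z_i'\}$. The set of disagreements therefore has $2^k$ minimal members, and Lemma 6 applies.

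2. Let $B=\mathrm{concise}(\mathrm{gr}(f_D))$, so that $f_B=f_D$. By Lemma 7, it suffices to show that every characterisation in $B$ is a union of characterisations in $D$. Let $(x,o)\in B$ be a minimal counterexample, and let $x'\subsetneq x$ be the union of the cases of $D$ within $x$. By minimality, all other cases of $B$ within $x$ lie within $x'$. Reading all predictions at $\varnothing$ as $-$, we obtain from $(\ast)$
$$f_{B\setminus\{(x,o)\}}(x)=f_B(x')=f_D(x')=f_D(x)=o.$$
So $(x,o)$ is unsurprising, a contradiction. ∎

## 5 Hiding formulas in AA-CBR

In Example 1, the added judgment affects only a tiny fraction of $X$. We now show that a few added cases can change the predictions on almost exactly the set defined by any shallow formula, and nowhere outside that set. An *up-set* is a subset of $X$ closed under supersets.

**Lemma 9.** *There is a constant $\Lambda$ such that the following holds for all large $n$, with $\ell=\lceil\Lambda\log n\rceil$. There are up-sets $G_1,\dots,G_n$ such that:*

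1. *the minimal members of each $G_k$ have at most $\ell$ features, and $|G_1\cap\dots\cap G_n|\ge(1-o(1))2^n$.*

*Moreover, for all shallow formulas $\varphi_1,\dots,\varphi_n$ there are casebases $D_I$, for $I\subseteq[n]$, each having at most $n^\Lambda$ cases of at most $\ell$ features, such that:*

2. *every case of $D_\varnothing$ is surprising w.r.t. $D_\varnothing$, and $f_{D_\varnothing}$ equals $-$ on $G_1\cup\dots\cup G_n$;*
3. *$f_{D_I}$ differs from $f_{D_\varnothing}$ exactly on $\bigcup_{k\in I}\{x\in G_k:\varphi_k(x)\}$.*

*Proof.* There are five steps.

1. We choose polynomially many *keys*, each made of $O(\log n)$ features, so that almost every $x$ contains a key for each formula.
2. For each key we build a tree of cases that evaluates its formula when the key is present.
3. We verify that there are no unintended attacks, although keys overlap and the formulas read the features of the keys.
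4. We add one *hidden* case per key, which switches its tree on.
5. We compute the predictions.

**Step 1: keys.** Let $h=2\lceil\lambda\log n\rceil+2$, and take the set of symbols
$$\Sigma=\{a,b,c,e,g,u,z\}\cup\{p_{j,0},p_{j,1}:j\in[h]\}.$$
Partition it into groups $\Sigma_1,\dots,\Sigma_q$, each of size at most $\frac18\log n-1$. Since $|\Sigma|=O(\log n)$, we can take $q\ge4$ to be a constant.

A *token* is a set of two features, and all tokens will be pairwise disjoint. A *bundle* for group $j$ consists of one token of *type* $\sigma$ for each $\sigma\in\Sigma_j$, together with one *name token*. A bundle thus has at most $\frac14\log n$ features.

Let $Q=\lceil n^{1/4}\rceil$. For each pair $(j,v)\in[q]\times[Q]$, reserve $\lceil\sqrt n\rceil$ bundles for group $j$, using fresh tokens for every bundle. This takes $O(n^{3/4}\log n)\le n$ features. (The arrangement is that of the tribes function of Ben-Or and Linial, 1985.)

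Fix distinct words $v^1,\dots,v^n\in[Q]^q$. A *key $\kappa$ of index $k$* selects, for each $j\in[q]$, one bundle reserved for $(j,v^k_j)$. There are $n\lceil\sqrt n\rceil^q$ keys, and each has a unique index. We write:

- $R_\kappa$ for the union of the $q$ name tokens of $\kappa$;
- $\kappa(W)$ for the union of its tokens with types in $W\subseteq\Sigma$;
- $F_\kappa=R_\kappa\cup\kappa(\Sigma)$ for the set of all its features.

Let $G_k$ consist of the sets that contain $F_\kappa$ for some key $\kappa$ of index $k$. A uniformly random subset of $[n]$ contains any given bundle with probability at least $n^{-1/4}$, independently over bundles. Except with probability at most $qQe^{-n^{1/4}}=o(1)$, it contains a bundle for every pair $(j,v)$, and then it lies in every $G_k$. Since $|F_\kappa|=2(|\Sigma|+q)=O(\log n)$, item 1 follows.

**Step 2: the casebase $D_\varnothing$.** A *test tree* is a rooted tree whose inner nodes have one or two children, and each of whose leaves *tests* a feature. On input $x$, a leaf testing $i$ is true if and only if $i\notin x$. An inner node is true if and only if none of its children is true.

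A formula of depth $d$ has an equivalent test tree of height at most $2d+1$. Indeed, negation is a node with one child, and a variable is a negated leaf. Conjunction and disjunction each take two levels. So $\varphi_k$ and $\neg\varphi_k$ have test trees $T_k$ and $\overline T_k$ of height at most $h$.

Address each node by the binary word $w$ that describes its path from the root, and put $P(w)=\{p_{j,w_j}:j\le|w|\}$. Then $P(w)\subseteq P(w')$ exactly when $w$ is a prefix of $w'$.

Let $\kappa$ be a key of index $k$, and abbreviate $\langle W\rangle=R_\kappa\cup\kappa(W)$. Assign distinct words $w^i\in\{0,1\}^h$ to the features $i\in F_\kappa$, which is possible for large $n$. The *skeleton* of $\kappa$ consists of the following cases, arranged as a tree.

| Case | Characterisation | Outcome | Parent |
|---|---|---|---|
| $\rho_\kappa$ | $\langle\varnothing\rangle$ | $+$ | default |
| $\mu_\kappa$ | $\langle\{e\}\rangle$ | $-$ | $\rho_\kappa$ |
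| $\alpha_\kappa$ | $\langle\{e,a\}\rangle$ | $+$ | $\mu_\kappa$ |
| $\beta_\kappa$ | $\langle\{e,a,b\}\rangle$ | $-$ | $\alpha_\kappa$ |
| $\gamma_\kappa$ | $\langle\{e,c\}\rangle$ | $+$ | $\mu_\kappa$ |
| node $w$ of $T_k$ | $\langle\{e,c,z\}\cup P(w)\rangle$ | $-$ iff $w$ has even length | as in $T_k$; $\gamma_\kappa$ for the root |
| node $w$ of $\overline T_k$ | $\langle\{u,z\}\cup P(w)\rangle$ | $-$ iff $w$ has even length | as in $\overline T_k$; $\rho_\kappa$ for the root |
| guard $(\kappa',i)$ | $R_\kappa\cup\kappa'(\{g,z\}\cup P(w^i))$ | $-$ | $\rho_\kappa$ |

There is a guard for every key $\kappa'$, of any index, and every $i\in F_\kappa$. This guard *tests* $i$. Guards with the same characterisation test the same feature, and we identify them.

Call the guards and the leaves of the two test trees *terminals*. We treat a terminal $(y,o)$ that tests $i$ as follows:

- if $i\notin y$, we give it one child, its *probe*, with characterisation $y\cup\{i\}$ and the outcome opposite to $o$;
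- if $i\in y$, we delete it.

Let $D_\varnothing$ consist of the remaining skeleton cases and the probes, for all keys. It has polynomially many cases, each with at most $2(|\Sigma|+q)+1$ features.

**Step 3: the attacks in $D_\varnothing$.** We claim that one case is contained in another exactly when it is an ancestor of that case or equal to it. Ancestors are clearly contained in their descendants, so we prove the converse.

Consider first two skeleton cases, one contained in the other. Each contains exactly the $q$ name tokens of its own key, so they belong to the same key. The types of the tokens in the first must also occur in the second. By the table, this forces ancestry or equality, except for two guards that test the same feature. Such guards have equal size, so containment makes them equal.

Next consider probes. A terminal is a union of tokens, and tokens are disjoint pairs. Adding one feature to it therefore completes no further token. Consequently, a skeleton case lies within a probe only if it lies within the probe's terminal.

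Finally, suppose that the probe of a terminal $\tau$ lies within a case $\nu$. Then $\tau$ lies strictly within $\nu$. As terminals are maximal among skeleton cases, $\nu$ is a probe. Its terminal contains $\tau$ and so equals $\tau$. Hence $\nu$ is the probe of $\tau$, and the claim is proved.

In particular, $D_\varnothing$ is coherent. Outcomes alternate along each branch, so every case attacks its parent and nothing else. Removing a case $(y,o)$ leaves only its ancestors within $y$. The prediction for $y$ is then the outcome of its parent, by Theorem 3.1 or by default. So every case of $D_\varnothing$ is surprising.

**Step 4: the hidden cases.** Define
$$\eta_\kappa=\big(R_\kappa\cup\kappa(\Sigma\setminus\{z\}),\,+\big),\qquad D_I=D_\varnothing\cup\{\eta_\kappa:\text{the index of }\kappa\text{ lies in }I\}.$$
The bounds on the number and size of cases hold for a suitable constant $\Lambda$.

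No other case contains $\eta_\kappa$. The other hidden cases have different sets of name tokens, and no case of $D_\varnothing$ has tokens of both types $a$ and $c$. Hence $D_I$ is coherent, no past case attacks a hidden case, and the attacks of Step 3 are unchanged.

The case $\eta_\kappa$ has no token of type $z$, and its name tokens are those of $\kappa$. The cases strictly within it are therefore $\rho_\kappa,\mu_\kappa,\alpha_\kappa,\beta_\kappa$ and $\gamma_\kappa$. It does not attack the default argument, since $\rho_\kappa$ lies between them. It does not attack $\mu_\kappa$, since $\alpha_\kappa$ lies between them. So it attacks only $\beta_\kappa$.

**Step 5: the predictions.** Fix $I$ and $x$. We have $f_{D_I}(x)=+$ exactly when some $\rho_\kappa$ is accepted. A terminal that tests $i$ is accepted exactly when it lies within $x$ and $i\notin x$. This also holds for deleted terminals, if we count them as rejected. Let $\kappa$ be a key of index $k$.

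*(A) If $F_\kappa\subseteq x$, then $\rho_\kappa$ is accepted exactly when $k\in I$ and $\varphi_k(x)$ holds.*

All guards of $\kappa$ are rejected, since the features they test are present. All nodes of the two test trees lie within $x$. By induction from the leaves, each is accepted exactly when it is true on $x$. If $\varphi_k(x)$ fails, the root of $\overline T_k$ is accepted, so $\rho_\kappa$ is rejected.

If $\varphi_k(x)$ holds, both the root of $\overline T_k$ and $\gamma_\kappa$ are rejected. The status of $\rho_\kappa$ is then decided by the path of attacks
$$\eta_\kappa\to\beta_\kappa\to\alpha_\kappa\to\mu_\kappa\to\rho_\kappa.$$
So $\rho_\kappa$ is accepted exactly when $\eta_\kappa\in D_I$, that is, when $k\in I$.

*(B) If $F_\kappa\not\subseteq x$, then the status of $\rho_\kappa$ does not depend on $I$.*

This is clear if $\eta_\kappa$ is not contained in $x$. Otherwise, the token $\kappa(\{z\})$ is not contained in $x$. Then the root of $T_k$ is rejected, $\gamma_\kappa$ is accepted, and $\mu_\kappa$ is rejected whatever $I$ is. The only path from a hidden case to $\rho_\kappa$ passes through $\mu_\kappa$.

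*(C) If $F_\kappa\not\subseteq x$, but $F_{\kappa'}\subseteq x$ for some key $\kappa'$, then $\rho_\kappa$ is rejected.*

This is clear if $R_\kappa\not\subseteq x$. Otherwise, take $i\in F_\kappa\setminus x$. The guard $(\kappa',i)$ of $\kappa$ lies within $x$ and tests an absent feature. It is therefore accepted, and it attacks $\rho_\kappa$.

If $x$ lies in no $G_k$, then (B) gives $f_{D_I}(x)=f_{D_\varnothing}(x)$. Otherwise, (A) and (C) show that $f_{D_I}(x)=+$ exactly when $x\in G_k$ and $\varphi_k(x)$ holds for some $k\in I$. This proves item 3 and the rest of item 2. ∎

From now on $n$ is large, and a casebase is *small* if it has at most $n^\Lambda$ cases.

## 6 The cost of cautious monotonicity

**Concise subsets.** Our first main result says that cAA-CBR can retain almost all of a dataset, even though AA-CBR makes the same predictions from a polylogarithmic number of its cases.

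**Theorem 10.** *There is a small casebase $D$ with*
$$\mathrm{cost}_{\mathrm c}(f_D)=|\mathrm{concise}(\mathrm{gr}(f_D))|\ge(1-o(1))2^n.$$

*Proof.* Apply Lemma 9 with every $\varphi_k$ equal to the symmetric function "$|x|$ is even and at least $2\ell$". Put
$$D=D_{\{1\}},\qquad f=f_D,\qquad U=\{x\in G_1:|x|\ge2\ell\}.$$
Then $U$ is an up-set with $(1-o(1))2^n$ members. On $U$, the function $f$ is $+$ at even sizes and $-$ at odd sizes. Outside $U$ it equals $f_{D_\varnothing}$. No characterisation in $D_\varnothing$ lies in $U$, so
$$B=D_\varnothing\cup\{(x,f(x)):x\in U\}$$
is a subset of $\mathrm{gr}(f)$. By Lemma 7, it suffices to show that $(x,f(x))$ is surprising w.r.t. $B$ exactly when it belongs to $B$.

1. Let $x\notin U$. The cases of $B$ within $x$ all come from $D_\varnothing$. If $x$ occurs in $D_\varnothing$, its case is surprising by Lemma 9.2. Otherwise $f_B(x)=f_{D_\varnothing}(x)=f(x)$, so it is unsurprising.

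2. Let $x\in U$ with $|x|=2\ell$. The cases of $B$ strictly within $x$ all come from $D_\varnothing$, so they predict $f_{D_\varnothing}(x)=-$. As $f(x)=+$, the case is surprising.

3. Let $x\in U$ with $|x|>2\ell$. Let $\mathcal N$ be the set of members of $U$ obtained by deleting one feature from $x$. Fix a minimal member $F$ of $G_1$ within $x$. Extending $F$ inside $x$ shows that $\mathcal N$ is non-empty.

   Every case $(y,o)\in B$ with $y\subsetneq x$ lies within a member of $\mathcal N$. If $y\in U$, extend $y$ inside $x$ to size $|x|-1$. If $y\notin U$, then $|y\cup F|\le2\ell\le|x|-1$, and we extend $y\cup F$ instead.

   So the cases of $B\setminus\{(x,f(x))\}$ nearest to $x$ are those with characterisations in $\mathcal N$. All have the outcome opposite to $f(x)$. By Theorem 3.1, the case is surprising. ∎

**Arbitrary local classifiers.** A different repair of AA-CBR can improve on this worst case by a factor of two and, if it is local, asymptotically by no more.

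**Theorem 11.**

1. *For every local, cautiously monotonic classifier $\mathbb C$, some small casebase $D$ has $\mathrm{cost}_{\mathbb C}(f_D)\ge(\frac12-o(1))2^n$. The $o(1)$ term does not depend on $\mathbb C$.*
2. *For every $m\ge1$, there is a local, cautiously monotonic classifier $\mathbb C$ such that $\mathrm{cost}_{\mathbb C}(f_D)\le2^{n-1}+\sqrt{m(n+1)2^n}$ whenever $|D|\le m$.*

*Proof.* 1. We average as in the degree bound of Kirkpatrick, Simon, and Zilles (2019). Apply Lemma 9 with $\varphi_k$ equal to "$|x|=k$". For each $I\subseteq[n]$, choose a smallest casebase $E_I$ with $\mathbb C_{E_I}=f_{D_I}$.

Let $x\in G=\bigcap_jG_j$ and $k=|x|$. For $k\notin I$, the functions $f_{D_I}$ and $f_{D_{I\cup\{k\}}}$ differ at $x$, and they differ only at sets of size $k$. So $x$ is an isolated disagreement. By Lemma 6, it occurs in $E_I$ or in $E_{I\cup\{k\}}$.

Each $x\in G$ therefore occurs in $E_I$ for at least half of all $I$. The average of $|E_I|$ is thus at least $|G|/2$.

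2. Given $g:X\to Y$, let $\mathbb C_E(x)$ be the outcome recorded for $x$ in $E$ if there is one, and $g(x)$ otherwise. This classifier is local and cautiously monotonic. The cost of $f$ is the number of points where $f$ and $g$ differ.

Choose $g$ uniformly at random. By the inequality of Section 2.2, a fixed $f$ violates the stated bound with probability at most $e^{-2m(n+1)}$. There are at most $(2|X|+1)^m\le2^{m(n+1)}$ casebases with at most $m$ cases. Hence some $g$ works for all of them. ∎

## 7 A threshold for relevance

To avoid Theorem 11, a cautiously monotonic classifier must consult precedents with features that the new case lacks. We now ask how many such features it must tolerate.

**Tolerance $n/2$ suffices.** The construction combines the weighted halving algorithm (Barzdin and Freivalds 1972; Littlestone 1988) with the idea of storing only its mistakes (see Floyd and Warmuth 1995).

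**Theorem 12.** *There are a linear order $\sqsubseteq$ on $X$, extending $\subseteq$ and of tolerance at most $\lfloor n/2\rfloor$, and a $\sqsubseteq$-local, cautiously monotonic classifier $\mathbb C$, such that every casebase $D$ satisfies*
$$\mathrm{cost}_{\mathbb C}(f_D)\le(n+1)|D|+1.$$

*Proof.* Order $X$ by size, breaking ties arbitrarily. If $y\sqsubseteq x$, then $|y\setminus x|\le|x\setminus y|$. These two sets are disjoint, so $|y\setminus x|\le n/2$.

Give each casebase $B$ the weight $2^{-(n+1)|B|}$. The total weight is $(1+2^{-n})^{|X|}<e$. For a casebase $K$, let $\mathrm{vote}(K,x)$ be the weighted majority of the values $f_B(x)$ over all $B$ with $K\subseteq\mathrm{gr}(f_B)$. Ties are resolved as $-$.

To define $\mathbb C_E$, start with $K=\varnothing$ and go through $X$ in order. At $x$, if $E$ has a case $(x,o)$ with $o\ne\mathrm{vote}(K,x)$, output $o$ and add this case to $K$. Otherwise, output $\mathrm{vote}(K,x)$.

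This is a $\sqsubseteq$-local classifier. Adding one of its outputs to $E$ does not alter the run, so it is cautiously monotonic. Replacing $E$ by the final $K$ does not alter the run either.

For $E=\mathrm{gr}(f_D)$, the final $K$ therefore satisfies $\mathbb C_K=f_D$. Each addition to $K$ at least halves the total weight of the voting casebases, and $D$ always remains among them. Hence $2^{-(n+1)|D|}<e\,2^{-|K|}$, which gives the bound. ∎

**Smaller tolerance fails for transitive relevance.** Relevance in AA-CBR is a partial order, as it is in Theorem 12. Among all transitive relations, the tolerance in that theorem is asymptotically optimal.

**Theorem 13.** *Let $0\le t\le n/2$, and let $\sqsubseteq$ be a transitive relevance relation of tolerance at most $n/2-t$. There are small casebases $D$ and $D'$ such that every $\sqsubseteq$-local, cautiously monotonic classifier has cost at least $\frac1{64}e^{t^2/(4n)}$ on $f_D$ or on $f_{D'}$.*

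*Proof.* Put $\theta=e^{-t^2/(4n)}$. We may assume $1/\theta>64$, since otherwise any two small casebases with different predictions suffice. For $y\in X$, let
$$A_y=\{z:z\sqsubseteq y\},\qquad B_y=\{x:y\sqsubseteq x\}.$$

We first show that
$$\min(|A_y|,|B_y|)\le\theta^22^n.\tag{2}$$
For $z\subseteq[n]$, let $\Phi(z)=\max_{x\in B_y}|z\setminus x|$ and $\Psi(z)=\Phi(z)-|z|$. Adding a feature to $z$ raises $\Phi$ by 0 or 1, so it changes both functions by at most 1. Take expectations over a uniformly random $z$.

- Suppose $\mathbb E\Phi\ge n/2-t/2$. By transitivity, every $z\in A_y$ has $\Phi(z)\le n/2-t$. The inequality of Section 2.2 gives $|A_y|\le e^{-t^2/(2n)}2^n$.
- Otherwise $\mathbb E\Psi<-t/2$. Every $x\in B_y$ has $\Psi([n]\setminus x)=0$. The same inequality gives $|B_y|\le e^{-t^2/(2n)}2^n$.

This proves (2).

Let $G=G_1$ be the up-set of Lemma 9. It does not depend on the formulas, and $|G|\ge\frac34 2^n$ for large $n$. As in Valiant and Vazirani (1986), we thin it out by random parity conditions. Let
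$$S=\{x\in G:Mx=b\},$$
where $M\in\mathbb F_2^{j\times n}$ and $b\in\mathbb F_2^j$ are uniformly random. The events $x\in S$, for $x\in G$, are pairwise independent and have probability $p=2^{-j}$. Call $x\in S$ *isolated* if no other member of $S$ is relevant to it.

Put $s=p2^n$ and $L=\{y\in G:|A_y|\le\theta^22^n\}$. We choose $j$ according to the size of $L$. Both choices below are possible with $1\le j\le n$, because $64<1/\theta\le e^{n/16}$.

1. Suppose $|L|\ge\theta2^n$. Choose $j$ so that $\frac1{4\theta^2}<s\le\frac1{2\theta^2}$. Each $x\in L$ is an isolated member of $S$ with probability at least $p(1-p|A_x|)\ge p/2$. The expected number of isolated members is at least $\theta s/2>\frac1{8\theta}$.

2. Suppose $|L|<\theta2^n$. By (2), each $y\in G\setminus L$ has $|B_y|\le\theta^22^n$. So at most $(\theta+\theta^2)4^n\le2\theta4^n$ pairs $(y,x)\in G^2$ have $y\sqsubseteq x$. Choose $j$ so that $\frac1{16\theta}<s\le\frac1{8\theta}$. The expected number of isolated members is at least
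$$\tfrac34s-2\theta s^2\ge\tfrac s2>\tfrac1{32\theta}.$$

Fix $M$ and $b$ for which $S$ has at least $\frac1{32\theta}$ isolated members. The condition $Mx=b$ is a conjunction of at most $n$ parity conditions, so it has a shallow formula. Apply Lemma 9 with every $\varphi_k$ equal to this formula. Then $f_{D_\varnothing}$ and $f_{D_{\{1\}}}$ differ exactly on $S$, and Lemma 6 completes the proof. ∎

The cost is thus exponential at tolerance $(\frac12-\varepsilon)n$, for every fixed $\varepsilon>0$. It is still superpolynomial at tolerance $n/2-\omega(\sqrt{n\log n})$.

**Arbitrary relevance.** Without transitivity, the Gilbert–Varshamov argument from coding theory gives a bound over a smaller range.

**Theorem 14.** *Let $r\ge0$ be an integer, and let $V=\sum_{i\le2r}\binom ni$. There are small casebases $D$ and $D'$ such that, for every relevance relation $\sqsubseteq$ of tolerance at most $r$, every $\sqsubseteq$-local, cautiously monotonic classifier has cost at least $2^n/(4nV)$ on $f_D$ or on $f_{D'}$. This bound is $2^{\Omega(n)}$ when $r\le(\frac14-\varepsilon)n$ for a fixed $\varepsilon>0$.*

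*Proof.* Take a maximal subspace of $\mathbb F_2^n$ whose non-zero vectors all have weight above $2r$. Every vector is within distance $2r$ of this subspace, since otherwise it could be adjoined. So there are at most $V$ cosets.

For large $n$ we have $|G_1|\ge2^{n-1}$. Hence there are a coset and a size $k\in[n]$ such that the set $S$ of members of $G_1$ in that coset and of that size has $|S|\ge2^{n-1}/(nV)$. Distinct $x,y\in S$ satisfy $|y\setminus x|=|x\triangle y|/2>r$, so neither is relevant to the other.

Lying in the coset and having size $k$ is expressed by a shallow formula. By Lemma 9, the predictions of two small casebases differ exactly on $S$, and Lemma 6 gives the bound. For the last claim, the inequality of Section 2.2 gives $V\le e^{-8\varepsilon^2n}2^n$. ∎

## 8 Conclusion

AA-CBR can store information in whether an unsurprising case has been recorded. Cautious monotonicity forbids this, and a local classifier must then restate the information wherever it first affects a prediction. For suitable casebases of polynomial size, cAA-CBR has to list almost every possible case, and no local, cautiously monotonic classifier has an asymptotically better worst case than a random table with its exceptions. This is compatible with the savings that cAA-CBR achieves on a given input. It shows that those savings can reverse, by almost the largest possible amount, once the predictions must be preserved.

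Several questions remain open. For non-transitive relevance, we have located the threshold only between $n/4$ and $n/2$. The classifier of Theorem 12 votes over all casebases, and we do not know whether a polynomial-time classifier can have polynomial cost. We have not optimised the exponent $\Lambda$, and our bounds do not cover approximate equivalence or the use of auxiliary features.
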